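# Limits of Amplitude-Constrained Inversion in Dissipative Bloch Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter we determine, up to absolute constants, how accurately a pulse of bounded amplitude can invert an inhomogeneous spin ensemble with transverse relaxation. Longitudinal relaxation is neglected, and the duration and phase modulation of the pulse are free. Let $m\ge1$ be the amplitude bound divided by the relaxation rate. For a homogeneous rf field and offsets up to $b$ times the amplitude bound, the least worst-case error is of order $(1+\min\{b,1\}\ln m)/m$. As $m,b\to\infty$, the linear chirp is optimal within a factor $2+o(1)$. For resonant spins whose rf fields range from $1$ to $\Lambda$ times the nominal field, the least error is of order $(1+\ln\min\{\Lambda,m\})/m$. Thus a fixed relative bandwidth costs a logarithm, while a fixed rf inhomogeneity costs only a constant factor.

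## 1. Introduction

Inversion pulses in magnetic resonance face two conflicting demands. Relaxation asks that the magnetization cross the transverse plane quickly. Field inhomogeneity is usually compensated by adiabatic or composite pulses, which cross it slowly or repeatedly. In this letter we find how much of the resulting loss is unavoidable when the control amplitude is bounded.

Without relaxation, Li and Khaneja [3] and Beauchard, Coron and Rouchon [4] studied the controllability of Bloch ensembles. Kobzar et al. [5] explored the limits of broadband inversion numerically, and Van Damme et al. [6] derived robust optimal controls. With relaxation, Gershenzon et al. [7] optimized broadband excitation numerically, and Lacour, Guérin and Jauslin [8] optimized adiabatic passage. Closest to our problem, Lu et al. [9] showed that the flat $\pi$ pulse has the least first-order sensitivity to dephasing under an amplitude bound. They also designed pulses that cancel the leading offset error.

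Stefanatos and Li [1], extending [2], solved the bounded minimum-energy problem for one spin with transverse relaxation. They found that the largest radius reachable on the negative $z$-axis is $\exp(-\pi/\sqrt{4m^2-1})$, an inversion error of about $\pi/(2m)$. They proposed their solution as a reference for inhomogeneous fields. For an ensemble, their result gives a lower bound of order $1/m$, while adiabatic passage achieves order $(\ln m)/m$. To our knowledge, this gap has not been closed for either kind of inhomogeneity. We close it for each kind separately, in the model of [1]. For offsets comparable to the amplitude bound or larger, the logarithm is necessary. For a fixed range of rf amplitudes on resonance, it can be removed.

Section 2 formulates the problem. Section 3 derives the lower bounds and the pulses that match them, and ends with a summary. Section 4 gives examples.

## 2. Inversion of Dissipative Bloch Ensembles

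Let $\mathbf r=(x,y,z)$ be the magnetization, and put $M=x+iy$ and $u=-u_y+iu_x$. We choose the unit of time so that the amplitude bound is $1$. The transverse relaxation rate is then $R=1/m$, with $m$ as in [1]. A spin with offset $\omega$ and rf scale $\varepsilon$ obeys

$$\dot M=(i\omega-R)M+\varepsilon uz,\qquad \dot z=-\varepsilon\operatorname{Re}(\bar uM),\qquad \mathbf r(0)=\mathbf e_z. \tag{1}$$

Equivalently, $\dot{\mathbf r}=(\varepsilon A(u)+\omega J-R\Pi)\mathbf r$. Here $A(u)$ is antisymmetric with norm $|u|$, $J$ generates rotations about $z$, and $\Pi$ projects on the transverse plane. We call the system with $R=0$ *lossless*.

A *pulse* is a measurable complex function with $|u|\le1$ that vanishes outside an interval $[0,T]$, where $T$ is free. The quantity we study is

$$\delta(m,\Lambda,b)=\inf_u\ \sup\{\,1+z(T):\ 1\le\varepsilon\le\Lambda,\ |\omega|\le b\,\}. \tag{2}$$

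We call the supremum the *error* of the pulse. After the pulse, $M$ decays and $z$ stays fixed, so the result of [1] reads

$$\delta(m,1,0)=1-\exp\left(-\pi/\sqrt{4m^2-1}\right). \tag{3}$$

Throughout, $m\ge1$. The letters $c,C$ denote positive absolute constants, and the constants implied by $O(\cdot)$ and $\asymp$ are also absolute.

## 3. Derivation of the Bounds

### 3.1 Preliminaries

#### 3.1.1 Exposure to relaxation

Consider a pulse with error $\delta\le1/2$, and one spin of the ensemble. Let $\theta$ be the polar angle of $\mathbf r$. Since $\frac{d}{dt}\ln|\mathbf r|=-R\sin^2\theta$ and $|\mathbf r(\infty)|=|z(T)|$, the *exposure* of the spin satisfies

$$\int_0^\infty\sin^2\theta\,dt\le D,\qquad D:=-m\ln(1-\delta)\le2m\delta. \tag{4}$$

For $\varepsilon=1$ we have $|\dot\theta|\le3/2$ and $\int\sin^2\theta\,|\dot\theta|\,dt\ge\pi/2$. Hence $D\ge1$, and every pulse has error at least $1/(2m)$.

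Both of our lower bounds rest on recovering the control from the trajectory. With $\mu=M/|\mathbf r|$, equation (1) gives

$$\dot\mu=i\omega\mu+\varepsilon u\cos\theta-R\mu\cos^2\theta,\qquad \tfrac{d}{dt}\cos\theta=-\varepsilon\operatorname{Re}(\bar u\mu)+R\sin^2\theta\cos\theta .$$

Put $g=\mu\cos\theta$ and $h=u|\mu|^2+\mu\operatorname{Re}(\bar u\mu)$. Then

$$\varepsilon u=\dot g-i\omega g+\varepsilon h+Rg\cos2\theta,\qquad |g|=\sin\theta\,|\cos\theta|,\qquad |h|\le2\sin^2\theta. \tag{5}$$

Let $\hat u(\xi)=\int ue^{-i\xi t}dt$ and $d\nu=|\hat u|^2d\xi/2\pi$. Take $\varepsilon=1$ and set $f=h+Rg\cos2\theta$. Since $4|g|^2+|h|^2\le4\sin^2\theta$, we have $4|g|^2+|f|^2\le(2+R)^2\sin^2\theta$.

Since $g(0)=0$, equation (5) gives $\hat u=i(\xi-\omega)\hat g+\hat f$. The Cauchy–Schwarz inequality and Plancherel's theorem now yield

$$\int\frac{d\nu(\xi)}{4+(\xi-\omega)^2}\le\int\left(|g|^2+\tfrac14|f|^2\right)dt\le(1+R/2)^2D,\qquad|\omega|\le b. \tag{6}$$

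#### 3.1.2 Comparison with lossless trajectories

Let $\mathbf n(t)$ be a unit vector that follows the lossless equation on $[0,T]$, apart from finitely many jumps. Let $D_0=\int_0^T|\Pi\mathbf n|^2dt$. Let $\Gamma$ be the total length of the jumps, including $|\mathbf n(0)-\mathbf e_z|$ and $|\mathbf n(T)+\mathbf e_z|$. Then the relaxing spin satisfies

$$1+z(T)\le\left(\sqrt{D_0/m}+\Gamma\right)^2. \tag{7}$$

To see this, put $F=|\mathbf r-\mathbf n|^2+(1-|\mathbf r|^2)/2$. Between jumps,

$$\dot F=2R\,\Pi\mathbf n\cdot\Pi\mathbf r-R|\Pi\mathbf r|^2\le R|\Pi\mathbf n|^2 .$$

A jump increases $\sqrt F$ by at most its length. Initially $F=0$. After the last jump $\mathbf n=-\mathbf e_z$, so $F\ge(1+z)(3+z)/2\ge1+z$. This proves (7).

#### 3.1.3 The spinor system and a basic pulse

For complex $s$, consider

$$\dot\alpha=-\bar u\beta/2,\qquad\dot\beta=-s\beta+u\alpha/2,\qquad(\alpha,\beta)(0)=(1,0), \tag{8}$$

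and let $a(s)=\alpha(T)$. The function $a$ is entire. Since $\frac d{dt}(|\alpha|^2+|\beta|^2)=-2\operatorname{Re}s\,|\beta|^2$, we have $|a|\le1$ for $\operatorname{Re}s\ge0$. At $s=-i\omega$, the pair $(M,z)=(2\bar\alpha\beta,|\alpha|^2-|\beta|^2)$ solves the lossless system with $\varepsilon=1$.

Our constructions start from the Allen–Eberly pulse [10], reparametrized to have constant amplitude. For $K\ge1$, let

$$u_K=\frac{1-iK}{3K}\,e^{i\phi},\qquad\phi=-K\ln\sin\vartheta,\qquad\vartheta=\frac t{3K},\qquad0<t<3\pi K. \tag{9}$$

Note that $|u_K|<1/2$. In the time $\tau=\ln\tan(\vartheta/2)$, the field $\varepsilon u_K$ has amplitude $\Omega_0\operatorname{sech}\tau$, with $\Omega_0=\varepsilon\sqrt{1+K^2}$, and frequency $K\tanh\tau$. For this field, the Demkov–Kunike formula [11] gives the lossless resonant value

$$\frac{1+z(T)}2=\frac{\cos^2\left(\frac\pi2\sqrt{\Omega_0^2-K^2}\right)}{\cosh^2(\pi K/2)} .$$

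Consequently

$$|\mathbf r(T)+\mathbf e_z|\le4e^{-\pi K/2}\qquad(R=\omega=0,\ \varepsilon\ge1). \tag{10}$$

We also need the following property of $u_K$:

$$a(0)=0,\qquad|a(s)|\le\exp(-\pi K/4+CK|s|)\quad(s\in\mathbb C). \tag{11}$$

We prove it by the complex-time argument of adiabatic theory [12]. At $s=0$, the differential equations (8) are solved by

$$\alpha_0=\cos(\vartheta/2)e^{-i(\phi+K\tau)/2},\qquad\beta_0=\sin(\vartheta/2)e^{i(\phi-K\tau)/2}.$$

Thus $a(0)=0$. Let $U\in SU(2)$ have first column $(\alpha_0,\beta_0)^T$, and write $(\alpha,\beta)^T=e^{-st/2}U\Psi$. Then

$$\frac{d\Psi}{d\tau}=-\frac{3Ks}2\operatorname{sech}\tau\begin{pmatrix}\tanh\tau&e^{iK\tau}\operatorname{sech}\tau\\ e^{-iK\tau}\operatorname{sech}\tau&-\tanh\tau\end{pmatrix}\Psi .$$

Here $|\Psi_1(-\infty)|=1$, $\Psi_2(-\infty)=0$ and $|a(s)|=|e^{-sT/2}\Psi_2(\infty)|$.

The coefficients are analytic in the strip $|\operatorname{Im}\tau|\le\pi/4$ and decay exponentially at its ends. So the limits of $\Psi$ are the same on every horizontal line in the strip. On $\operatorname{Im}\tau=-\pi/4$, the vector $(\Psi_1,e^{\pi K/4}\Psi_2)$ obeys a system whose matrix has integrated norm at most $CK|s|$. Gronwall's inequality gives (11).

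### 3.2 Frequency Dispersion

In this subsection $\Lambda=1$.

#### 3.2.1 Lower bound

Take a pulse with error $\delta\le1/2$, and put $L=\ln(2/\delta)$. The argument is a version, localized in frequency, of the energy formula of inverse scattering pulse design [13], combined with (6).

First we show that $a$ is small along the band. Let $B$ be the matrix of (8) at $s=R-i\omega$. By (1), the matrix

$$\varrho=\frac12\begin{pmatrix}1+z&\bar M\\ M&1-z\end{pmatrix}\quad\text{obeys}\quad\dot\varrho=B\varrho+\varrho B^*+R(1-z)\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

This is the quantum-jump splitting [14]. The last term is positive semidefinite, so Duhamel's formula gives $\varrho_{11}(T)\ge|\alpha(T)|^2$. Therefore

$$|a(R-i\omega)|^2\le\delta/2=e^{-L},\qquad|\omega|\le b. \tag{12}$$

Next we express $a$ through $\nu$. The ratio $w=\beta/\alpha$ satisfies

$$\dot w=-sw+(u+\bar uw^2)/2 .$$

If $\operatorname{Re}s>1$, the disc $|w|\le1/\operatorname{Re}s$ is invariant, so $a(s)\ne0$. For real $s\ge2$, integrating the derivative of $\ln(|\alpha|^2+|\beta|^2)$ gives

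$$-\ln|a(s)|^2=2s\int_0^\infty\frac{|w|^2}{1+|w|^2}\,dt. \tag{13}$$

Let $\dot w_0=-sw_0+u/2$ with $w_0(0)=0$. By Young's inequality and Plancherel's theorem,

$$\|w-w_0\|_2\le\frac{\|w\|_2}{2s^2},\qquad\|w_0\|_2^2=\frac14\int\frac{d\nu}{s^2+\xi^2}. \tag{14}$$

Finally, put $H(\eta)=-\ln|a(R+\eta)|^2$ for $\eta>0$. The function $a(R+\cdot)$ is bounded by $1$ in the right half-plane and analytic across its boundary. Its canonical factorization [15] reads

$$H(\eta)=c_\infty\eta+\frac1\pi\int\frac{\eta\,\ln|a(R-i\omega)|^{-2}}{\eta^2+\omega^2}\,d\omega+\sum_j\ln\frac{|\eta+\lambda_j|^2}{|\eta-\lambda_j|^2}. \tag{15}$$

Here $c_\infty\ge0$, and the zeros $\lambda_j$ satisfy $0<\operatorname{Re}\lambda_j\le1$. All terms are nonnegative.

At $\eta=2-R$, we bound $H$ from below by (12) and (15), and from above by (13), (14) and (6). The result is

$$\frac{2L}\pi\arctan\frac b2\le\frac{64}{49}\,(1+R/2)^2D. \tag{16}$$

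Either $\delta\ge m^{-1/2}$ or $L\ge\frac12\ln m$. In both cases, using also $\delta\ge1/(2m)$, we obtain

$$\delta\ge c\,(1+\min\{b,1\}\ln m)/m. \tag{17}$$

This bound holds trivially for pulses with error above $1/2$.

#### 3.2.2 The constant for wide bands

Let $m,b\to\infty$, and put $\eta=\sqrt b$. We compare $H$ at $\eta$ and $2\eta$, which suppresses the part of the pulse far outside the band. By (13), (14) and (6),

$$H(\eta)=\left(1+O(\eta^{-2}+R/\eta)\right)\frac\eta2\int\frac{d\nu}{\eta^2+\xi^2}\le C\eta D,$$

and likewise at $2\eta$. Define

$$\kappa(\xi)=\frac\eta{\eta^2+\xi^2}-\frac\eta{4\eta^2+\xi^2}=\frac{3\eta^3}{(\eta^2+\xi^2)(4\eta^2+\xi^2)},\qquad\int\kappa\,d\xi=\frac\pi2 .$$

Then $2H(\eta)-H(2\eta)=\int\kappa\,d\nu+o(D)$.

Each term of the sum in (15) equals $(1+O(\eta^{-2}))\,4\eta\operatorname{Re}\lambda_j/(\eta^2+|\lambda_j|^2)$. Both $f(\eta)=\eta$ and $f(\eta)=\eta/(\eta^2+|\lambda|^2)$ satisfy $2f(\eta)\ge f(2\eta)$. So (12) and (15) give

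$$2H(\eta)-H(2\eta)\ge\frac{2L}\pi\int_{-b}^b\kappa\,d\omega-O(D/\eta)=(1-o(1))L-o(D).$$

It remains to bound $\int\kappa\,d\nu$. Uniformly in $\xi$,

$$\int_{-b}^b\frac{\kappa(\omega)\,d\omega}{4+(\xi-\omega)^2}\ge(1-o(1))\,\frac\pi2\,\kappa(\xi).$$

For $|\xi|\le b/2$, this follows by restricting to $|\omega-\xi|\le\sqrt\eta$ and using $|\kappa'/\kappa|\le2/\eta$. For $|\xi|>b/2$, the range $|\omega|\le\eta$ contributes at least $c/\xi^2$, while $\kappa(\xi)\le12/(\eta\xi^2)$.

Integrating (6) against $\kappa(\omega)$ over the band therefore gives $\int\kappa\,d\nu\le(1+o(1))D$. Hence $L\le(1+o(1))D$. If $\delta\le(\ln m)/m$, then $L\ge(1-o(1))\ln m$ and $D=(1+o(1))m\delta$. In every case,

$$\delta\ge(1-o(1))\,(\ln m)/m. \tag{18}$$

#### 3.2.3 Pulses for wide bands

Take the chirp $u=e^{-ikt^2/2}$ on a long interval centered at $0$. In the frame of the chirp, and after shifting time by $\omega/k$, the lossless system is $\dot M=iktM+z$, $\dot z=-\operatorname{Re}M$.

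Put $\Omega=\sqrt{1+k^2t^2}$ and $\gamma=k/\Omega^3$. The curve $(M,z)=(\gamma-i/\Omega,\,-kt/\Omega)$ solves this system with a defect of norm $|\dot\gamma|$. Since $\gamma$ is monotone on each half-line, there are exact solutions $\mathbf n_-$ and $\mathbf n_+$ within $\gamma$ of this curve for $t\le0$ and $t\ge0$, respectively. They are unit vectors, with $\mathbf n_-(-\infty)=\mathbf e_z$ and $\mathbf n_+(\infty)=-\mathbf e_z$. On their half-lines, $|\Pi\mathbf n_\pm|\le(1+2k)/\Omega$.

The Landau–Zener formula [16] states that the $z$-component of $\mathbf n_-$ tends to $2e^{-\pi/2k}-1$ as $t\to\infty$. Hence the constant distance $|\mathbf n_--\mathbf n_+|$ equals $2e^{-\pi/4k}$.

We apply (7) with a jump from $\mathbf n_-$ to $\mathbf n_+$ at $t=0$. The jumps at the two ends vanish as the pulse is lengthened, uniformly for $|\omega|\le b$. For every $b$, this gives

$$\delta(m,1,b)\le\left((1+2k)\sqrt{\frac\pi{km}}+2e^{-\pi/4k}\right)^2. \tag{19}$$

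For $m\ge2$ choose $k=\pi/(2\ln m)$. The right side is at most $C(\ln m)/m$, and it equals $(2+o(1))(\ln m)/m$ as $m\to\infty$.

#### 3.2.4 Pulses for narrow bands

For small $b$ we apply $u_K$ with $K\asymp1+b\ln m$, followed by a weak correcting tail. The tail is designed by inverse scattering for rational data [13], in a continuous form of the Shinnar–Le Roux recursion [17]. Assume $m\ge2$.

*The residual error.* For the pulse $u_K$, write $\beta(s)$ for the final value of $\beta$. We have $|\beta(s)|\le e^{3\pi K|s|}$ and, by continuation from the imaginary axis,

$$a(s)\overline{a(-\bar s)}+\beta(s)\overline{\beta(-\bar s)}=1 .$$

By (11), there is an absolute $c_0\in(0,1)$ such that $|a|\le e^{-0.7K}$ and $|\beta|\ge\frac12e^{-0.1K}$ on $|s|\le c_0$. On this disc, $v=a/\beta$ is analytic and vanishes at $0$. So $f=(1+s)v/s$ is analytic there, with $|f|\le Ce^{-K/2}$.

*Rational approximation.* Suppose $0<b\le c_0/8$, and set

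$$N=\lceil\ln m\rceil,\qquad S(s)=\left(\frac s{s+8b}\right)^N,\qquad\sigma=\exp(-K/2+16bN/c_0).$$

We take $K=C_1(1+bN)$. By choosing the absolute constant $C_1$ large, we can make $\sigma^2(1+bN)$ smaller than any given constant.

On $c_0/2\le|s|\le c_0$ we have $|f/S|\le C\sigma$. In the Laurent expansion of $f/S$ at $0$, the regular part is therefore $O(\sigma)$ for $|s|\le3c_0/4$, and the principal part is $O(\sigma/|s|)$ for $|s|\ge3c_0/4$.

Let $f_N$ be $S$ times the principal part, so that $f-f_N$ is $S$ times the regular part. Put

$$v_N=\frac{sf_N}{1+s}=\frac{P_0}{Q_0},\qquad Q_0=(s+1)(s+8b)^N,\qquad\deg P_0\le N .$$

We have $|S|\le1$ on the imaginary axis and $|S|\le3^{-N}$ on $|s|\le2b$. It follows that

$$|v_N(i\xi)|\le\frac{C\sigma|\xi|}{1+\xi^2}\ \ (\xi\in\mathbb R),\qquad|v_N|\le C\sigma b,\ \ |v_N-v|\le C3^{-N}\ \ (|s|\le2b). \tag{20}$$

*The tail.* Let polynomials $P_t,Q_t$ evolve from $P_0,Q_0$ by

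$$\dot P=sP-pQ,\qquad\dot Q=\bar pP, \tag{21}$$

where $p(t)$ is the coefficient of $s^N$ in $P_t$. This flow keeps $\deg P\le N$ and keeps $Q$ monic of degree $N+1$. The pair $e^{-st}(P,Q)$ solves the differential equations (8) with $u=2\bar p$. Moreover,

$$\tfrac d{dt}\left(|P|^2+|Q|^2\right)=2\operatorname{Re}s\,|P|^2. \tag{22}$$

On the imaginary axis, $|P_t|^2+|Q_t|^2$ is thus conserved, so the flow is bounded and global. Write this conserved quantity as $|Q_\infty|^2$, with $Q_\infty$ monic and all its zeros in the open left half-plane.

Let $q(t)$ and $q_\infty$ be the real parts of the coefficients of $s^N$ in $Q_t$ and $Q_\infty$. Then $\dot q=|p|^2$. By LaSalle's principle, $p=0$ on the limit set of the trajectory. There $\dot P=sP$, which forces $P=0$ because $P$ remains a polynomial. By (22), a limit of $Q_t$ has no zeros in the right half-plane, so it equals $Q_\infty$. Hence $(P_t,Q_t)\to(0,Q_\infty)$.

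*Amplitude of the tail.* If $G$ is analytic in the closed right half-plane and $G=G_1/s+O(s^{-2})$ at infinity, contour integration gives $\int\operatorname{Re}G(i\xi)\,d\xi=\pi\operatorname{Re}G_1$. Put $\Phi=\ln(1+|v_N|^2)$ and $\varphi(\xi)=\Phi(-i\xi)$. Taking $G=\ln(Q_\infty/Q_0)$ gives

$$q_\infty-q(0)=\frac1{2\pi}\int\varphi\,d\xi\le C\sigma^2,\qquad q(0)=1+8bN .$$

Taking $G=1-Q_t/Q_\infty$ and using $1-|\zeta|^2\le2\operatorname{Re}(1-\zeta)$ gives

$$\frac1{2\pi}\int\left|\frac{P_t}{Q_\infty}(i\xi)\right|^2d\xi\le q_\infty-q(t)\le C\sigma^2 .$$

Write $Q_\infty=\prod_j(s+\zeta_j)$. For the norm on the left, the functions

$$\frac{\sqrt{2\operatorname{Re}\zeta_j}}{s+\zeta_j}\prod_{l<j}\frac{s-\bar\zeta_l}{s+\zeta_l}$$

form an orthonormal basis of $\{P/Q_\infty:\deg P\le N\}$. Expand $P_t/Q_\infty$ in this basis and compare coefficients of $1/s$ at infinity. Since $\sum_j\operatorname{Re}\zeta_j=q_\infty$, the Cauchy–Schwarz inequality gives

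$$|p|^2\le Cq_\infty\sigma^2\le C(1+bN)\sigma^2\le1/4 .$$

So the tail obeys $|u|\le1$.

*Exposure during the tail.* Let $s=\eta-i\omega$, with $\eta>0$ and $|\omega|\le b$. By (22),

$$2\eta\int_0^\infty\left|\frac{P_t}{Q_\infty}\right|^2dt=1-\left|\frac{Q_0}{Q_\infty}\right|^2(1+|v_N|^2)\le\ln\left|\frac{Q_\infty}{Q_0}\right|^2-\Phi .$$

The logarithm on the right is the Poisson integral of $\varphi$. Divide by $2\eta$ and let $\eta\to0$. By Fatou's lemma, at $s=-i\omega$,

$$\int_0^\infty\left|\frac{P_t}{Q_\infty}\right|^2dt\le\frac1{2\pi}\int_0^\infty\frac{|\varphi(\omega+\xi)+\varphi(\omega-\xi)-2\varphi(\omega)|}{\xi^2}\,d\xi+\frac12|\nabla\Phi(-i\omega)| .$$

By (20) and Cauchy's estimates, the first two derivatives of $\Phi$ are $O(\sigma^2)$ on $|s|\le3b/2$. This bounds the last term, and the integrand for $\xi\le b/2$, by $C\sigma^2$. For $\xi\ge b/2$, (20) bounds the integrand by $C\sigma^2\min\{1,\xi^{-2}\}$. The right side is therefore $O(\sigma^2)$.

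*The error.* In (7), let $\mathbf n$ follow the lossless trajectory of $u_K$ and then jump to the trajectory of the unit spinor $(P_t,Q_t)/Q_\infty$ at $s=-i\omega$. Since $\alpha/\beta$ is a stereographic coordinate, the jump is at most $2|v-v_N|\le C/m$. During the tail, $|\Pi\mathbf n|^2\le4|P_t/Q_\infty|^2$. We stop the tail once $\mathbf n$ is within $1/m$ of $-\mathbf e_z$ on the whole band. Then $D_0\le3\pi K+C$ and $\Gamma\le C/m$, so

$$\delta(m,1,b)\le C(1+b\ln m)/m,\qquad0<b\le c_0/8. \tag{23}$$

### 3.3 RF Inhomogeneity

In this subsection $b=0$.

#### 3.3.1 Lower bound

The idea is that the most strongly driven spin restricts the control so much that, if $D$ is small, the weakest spin cannot flip.

Take a pulse with error $\delta\le1/2$. Shrinking the ensemble, we replace $\Lambda$ by $\min\{\Lambda,\sqrt m\}$. Suppose that $D\le c_1\ln\Lambda$, where $c_1$ is a small absolute constant. Since $D\ge1$, $\Lambda$ is then large. We derive a contradiction.

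Equation (5) for the spin $\varepsilon=\Lambda$ gives

$$u=\dot G+\tilde h,\qquad|G|\le\frac1{2\Lambda},\qquad\int_I|\tilde h|\,dt\le3D$$

on every interval $I$ of length at most $2\Lambda$. Here $G=g/\Lambda$ and $\tilde h=h+RG\cos2\theta$.

Let $U_I(\varepsilon)$ be the lossless propagator over $I$, an entire function of $\varepsilon$. If $\dot X=\varepsilon A(u)X$, then $Y=(1-\varepsilon A(G))X$ obeys

$$\dot Y=\left(\varepsilon A(\tilde h)-\varepsilon^2A(G)A(u)\right)X .$$

For $|\varepsilon|\le4$ we have $|X|\le2|Y|$. Gronwall's inequality gives

$$\|U_I(\varepsilon)\|\le e^{CD}\qquad(\varepsilon\in\mathbb C,\ |\varepsilon|\le4). \tag{24}$$

By (4), we can choose $t_0=0$ and $t_j\in[j\Lambda,(j+1)\Lambda]$ such that

$$\sin^2\theta(t_j,1)+\int_1^2\sin^2\theta(t_j,\varepsilon)\,d\varepsilon\le2D/\Lambda. \tag{25}$$

Let $U_j$ be the lossless propagator over $[t_j,t_{j+1}]$, and put $f_j=\mathbf e_z^TU_j\mathbf e_z$. For real $\varepsilon$, the true propagator differs from $U_j$ by at most $2\Lambda R\le2/\Lambda$. So the direction $\mathbf n=\mathbf r/|\mathbf r|$ satisfies

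$$|\mathbf n(t_{j+1})-U_j\mathbf n(t_j)|\le4/\Lambda. \tag{26}$$

A unit vector lies within $\sqrt2\sin\theta$ of its nearest pole. Hence, for $1\le\varepsilon\le2$,

$$\sqrt{1-f_j^2}=|\Pi U_j\mathbf e_z|\le\sqrt2\sin\theta(t_j)+\sin\theta(t_{j+1})+4/\Lambda .$$

By (25), the entire function $F_j=1-f_j^2$ satisfies $\int_1^2|F_j|\,d\varepsilon\le CD/\Lambda$. By (24) and Cauchy's estimate, $|F_j|+|F_j'|\le e^{CD}$ on $[1,2]$. Therefore

$$\sup_{[1,2]}F_j^2\le\int_1^2\left(F_j^2+2|F_jF_j'|\right)d\varepsilon\le e^{CD}/\Lambda .$$

The two-constants theorem, in the disc $|\varepsilon|<4$ slit along $[1,2]$, now gives $|F_j|\le e^{CD}\Lambda^{-c}$ on $[0,1]$. For small $c_1$ this is below $0.01$. Since $f_j(0)=1$, continuity gives $f_j(1)\ge0.99$, so $U_j(1)$ moves $\mathbf e_z$ by less than $0.15$.

Now follow the spin $\varepsilon=1$. By (25), its direction at each $t_j$ is within $0.1$ of a pole. By (26) and induction, this is always the north pole. That contradicts $z(T)<0$.

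Thus $D>c_1\ln\Lambda$. Returning to the original $\Lambda$, and using (4) and $D\ge1$, we obtain

$$\delta(m,\Lambda,0)\ge c\,(1+\ln\min\{\Lambda,m\})/m. \tag{27}$$

#### 3.3.2 Pulses

The pulse $u_K$ with $K=1+\ln m$, together with (7) and (10), gives

$$\delta(m,\infty,0)\le C(1+\ln m)/m. \tag{28}$$

For finite $\Lambda$, we invert the spins coarsely and then correct them while they stay near the south pole. The corrections use the Bloch–Siegert shift: a far-detuned field causes a precession at a rate proportional to $\varepsilon^2$, in a direction we can choose.

Martin et al. [18] used this shift for $B_1$-selective excitation. Fourier correction near a pole appears in [4], for offsets and with unbounded controls. Here we iterate such corrections in the manner of Nash and Moser, with a summable total exposure.

Let $X(\varepsilon)$ be the final lossless state of a pulse. We say that the pulse has *level* $N$ if

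- (a) $|X+\mathbf e_z|\le N^{-10}$ for real $\varepsilon$ within $2/N$ of $[1,\Lambda]$;
- (b) $|X|\le N$ for complex $\varepsilon$ within $3/N$ of $[1,\Lambda]$.

**Correction step.** *There is an absolute constant $N_*$ with the following property. If $N\ge\max\{N_*,\Lambda^{100}\}$, any pulse of level $N$ can be extended to a pulse of level $N'=N^{5/4}$. The added part lasts at most $N^{17}$, and its lossless exposure is at most $1/N$ for $1\le\varepsilon\le\Lambda$.*

To prove this, put $\psi=\varepsilon^2/(4\Lambda^2)$ and $W=X_1+iX_2$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ within $1/N$ of $[1,\Lambda]$, vanishes beyond $2/N$, and has $|\chi^{(l)}|\le C_lN^l$.

Regard $\chi W/\varepsilon$ as a $2\pi$-periodic function of $\psi$, extended by zero. By (b), Cauchy's estimates and $d/d\psi=(2\Lambda^2/\varepsilon)\,d/d\varepsilon$, its $l$-th derivative is at most $C_lN^{1+1.02l}$. Truncating its Fourier series at $n=\lceil N^{1.1}\rceil$ leaves an error of at most $C_lN^{2.1-0.08l}$. Taking $l=200$, and using (a) for the coefficients, we get

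$$\Big|W-\varepsilon\sum_{|j|\le n}p_je^{ij\psi}\Big|\le CN^{-13},\qquad|p_j|\le2N^{-10}, \tag{29}$$

for real $\varepsilon$ within $1/N$ of $[1,\Lambda]$.

We use two kinds of element. A *kick* $p$ is the control $p/|p|$ applied for time $|p|$. Its propagator is $e^{\varepsilon A(p)}$.

For a *precession*, choose $\rho\in[N^{-15}/2,N^{-15}]$ with $1/(2\rho^2)\in2\pi\mathbb Z$. Put $\Delta=\Lambda/\rho$, and apply $u=e^{\mp i\Delta t}$ for the time $t_*=1/(2\Lambda\rho)$. The frame of this control returns to the identity at $t_*$. In that frame the generator is $\pm\Delta J+\varepsilon A(1)$. For complex $|\varepsilon|\le2\Lambda$, it is conjugate to $\pm\sqrt{\Delta^2+\varepsilon^2}\,J$ by a matrix $1+O(\rho)$. Also,

$$t_*\sqrt{\Delta^2+\varepsilon^2}=1/(2\rho^2)+\psi+O(\rho^2).$$

So the propagator is $e^{\pm\psi J}+O(\rho)$. For real $\varepsilon$, the pole moves by $O(\rho)$ at all intermediate times.

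We append $n$ negative precessions. Then we append the kicks $p_n,p_{n-1},\dots,p_{-n}$, with one positive precession between consecutive kicks.

Let $\varepsilon$ be real and within $1/N$ of $[1,\Lambda]$, and let $Y$ be the deviation of the lossless state from $-\mathbf e_z$. Each element increases $|Y|$ by at most the distance it moves the pole. Thus, throughout the added part,

$$|Y|\le N^{-10}+Cn(\Lambda N^{-10}+\rho)\le CN^{-8.8}.$$

The added part lasts at most $CN^{16.1}$, so its exposure is at most $CN^{-1.5}$. For large $N_*$, these are the required bounds on duration and exposure.

A kick changes $Y$ by the transverse vector $-\varepsilon p_j$, up to $O(N^{-18})$. A precession applies $e^{\pm\psi J}$ to $Y$, up to $O(\rho)$. The initial $z$-component of $Y$ is $O(N^{-20})$. Summing the errors, the final $Y$ is within $CN^{-13}$ of the transverse vector

$$e^{in\psi}\Big(W-\varepsilon\sum_{|j|\le n}p_je^{ij\psi}\Big).$$

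By (29), $|Y|\le CN^{-13}\le(N')^{-10}$. Since $2/N'\le1/N$, this proves (a) at level $N'$.

For complex $\varepsilon$ within $3/N'$ of $[1,\Lambda]$, each element has norm at most $e^{C/N'}$. The new state therefore has norm at most $Ne^{Cn/N'}\le N'$. This proves (b) and completes the correction step.

To start the iteration, let $N_0=\max\{N_*,\Lambda^{100}\}$ and $K=10\ln N_0$. The pulse $2u_K$ has level $N_0$ if $N_*$ is large: (a) follows from (10), and (b) from $|X|\le e^{3\pi K|\operatorname{Im}\varepsilon|}$.

Apply the correction step until the level $N_j=N_0^{(5/4)^j}$ satisfies $N_j^{20}\ge m$. Then $\Gamma\le m^{-1/2}$ and $D_0\le3\pi K+\sum_j1/N_j\le C(1+\ln\Lambda)$. By (7),

$$\delta(m,\Lambda,0)\le C(1+\ln\Lambda)/m. \tag{30}$$

This pulse lasts at most $C(\ln\Lambda+m^{17/20})$. For fixed $\Lambda$ and large $m$, that is a vanishing fraction of the relaxation time $m$.

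### 3.4 Summary of the Results

For $m\le2$ the upper bounds are trivial, and the case $\Lambda=1$, $b=0$ is (3). Collecting (17)–(19), (23), (27), (28) and (30), we obtain the following.

**Theorem.** *For system (1), with measurable complex controls $|u|\le1$, free duration and $m\ge1$:*

1. *For frequency dispersion alone, and every $0\le b<\infty$,*
$$\delta(m,1,b)\asymp\frac{1+\min\{b,1\}\ln m}m .$$

2. *As $\min\{m,b\}\to\infty$,*
$$(1-o(1))\frac{\ln m}m\le\delta(m,1,b)\le(2+o(1))\frac{\ln m}m ,$$
*and linear chirps achieve the upper bound.*

3. *For rf inhomogeneity alone, and every $1\le\Lambda\le\infty$,*
$$\delta(m,\Lambda,0)\asymp\frac{1+\ln\min\{\Lambda,m\}}m .$$

## 4. Examples

Take first $m=1000$, $b=10$ and $\Lambda=1$. The single-spin error (3) is about $0.00157$. Inequality (16) shows that every pulse has error above $0.0041$ on this band. Inequality (19) with $k=0.15$ gives a chirp with error below $0.04$. The cost of bandwidth is thus visible at this value of $m$, although our explicit bounds are still far from their limiting ratio.

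Next let $b$ shrink as $m$ grows. The flat $\pi$ pulse, which attains (3), has a lossless offset error of order $b^2$. It keeps an error of order $1/m$ only for $b=O(m^{-1/2})$. By the theorem, the best pulse keeps this order precisely when $b=O(1/\ln m)$.

Finally take $\Lambda=2$ and $b=0$. The entire function $1+z(T,\varepsilon)$ equals $2$ at $\varepsilon=0$ and is bounded by $2e^{T|\operatorname{Im}\varepsilon|}$. By the two-constants theorem, an error $O(1/m)$ requires $T\ge c\ln m$ for large $m$. One might therefore expect a relaxation loss of order $(\ln m)/m$. The pulse of Section 3.3.2 loses only $O(1/m)$, because its exposure stays bounded while its duration grows.

## 5. Conclusion

We have found the order of the least inversion error for amplitude-bounded control with transverse relaxation, under frequency dispersion and under rf inhomogeneity. The single-spin order $1/m$ of [1] survives any fixed rf inhomogeneity on resonance. In a homogeneous rf field, it survives offsets exactly up to a relative bandwidth of order $1/\ln m$.

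Our constructions establish what the model allows and are not tuned for experiments. Some have large constants and very fast phase modulation. The exact wideband constant, which lies between $1$ and $2$ if it exists, remains open. So do the case of both inhomogeneities together and the effect of longitudinal relaxation.
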